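# An approximation scheme for the bi-convex Nash equilibrium problem in n-player games and a matching conditional lower bound.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaji and Bhatnagar defined a biconvex function of a mixed strategy profile and a joint distribution whose zeros are the Nash equilibria of a game. In this paper we ask how long it takes to bring this function below $\epsilon$. For every explicitly given normal form game $\Gamma$, with any number of players and actions, we do so deterministically in time $\exp(\tilde O(\epsilon^{-1/3}))\,|\Gamma|^{O(1)}$. The joint distribution returned is an exact correlated equilibrium. Assuming the exponential time hypothesis and the quasilinear PCP conjecture for PPAD, the exponent $1/3$ cannot be lowered, even for two players. If the squares in the function are replaced by $r$-th powers, for a fixed rational $r>1$, the same results hold with exponent $2/(5r-4)$ for $r\le 2$ and $1/(2r-1)$ for $r\ge2$.

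## 1. Introduction

Every finite game has a Nash equilibrium [2], but computing one is PPAD-complete [3, 4]. Allowing small violations of the incentive constraints gives a quasi-polynomial algorithm [5], which is essentially optimal under hypotheses on PPAD [6, 7]. Correlated equilibria, on the other hand, can be found by linear programming, and the Nash equilibria are exactly those which are product distributions.

Yaji and Bhatnagar [1] turned this last fact into an optimization problem. Their objective $f(\pi,p)+C_1(p)$ adds a squared penalty for correlation to a squared penalty for violated incentive constraints, and its minimum is zero. They show that projected gradient descent converges to partial optima, and they refer to [8] for global minimization. They give no bound on the time needed to reach a prescribed value. We know of no later study of this question.

General methods give a first answer. For two players with $m$ actions, one can enumerate sparse approximations of $\pi$, as in Barman [9], and solve a convex program in $p$ for each. This reaches the value $\epsilon$ in time $m^{O(1/\epsilon)}$. Correlation rounding [10] is the other standard route to a nearly product solution of a convex program, and it can sometimes be run in fixed-parameter time [11]. Related methods find nearly rank one points with relative Frobenius error, using a hierarchy whose level grows with the dimension [12, 13]. They also give dimension-free de Finetti theorems in the Hilbert–Schmidt norm [14] and entrywise low rank approximations of a given matrix [15]. Within game theory, [16] studies the complexity of equilibria with limited correlation, measured by the number of product distributions in a mixture.

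In this paper we determine the optimal exponent of $1/\epsilon$ for the objective of [1] and for its $r$-th power versions, the lower bound being conditional. We reach the value $\epsilon$ in time $\exp(\tilde O(\epsilon^{-\alpha(r)}))|\Gamma|^{O(1)}$, where
$$\alpha(r)=\max\Big\{\frac{2}{5r-4},\ \frac1{2r-1}\Big\},\qquad r>1 .$$
The two expressions meet at $r=2$, the choice made in [1]. The exponent does not depend on the number of players, and the incentive constraints are satisfied exactly. Under the two conjectures on PPAD no smaller exponent is possible, and for $r=1$ there is no polynomial time approximation scheme. These results are consistent with [6]: in a large game, a small value of the objective with $r>1$ need not give an approximate Nash equilibrium. Lemma 6.1 bounds the loss.

The main tool is an algorithm that finds a nearly rank one point in any polytope containing a nonnegative rank one point of bounded mass. It solves a regularized Gauss–Newton step and branches on the dual solution. Guessing a short list of corrections is an idea from core-set algorithms [17], and we count the corrections with the relative entropy potential of multiplicative weights [18]. The lower bounds build on [7] and [19].

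Section 2 fixes notation. Section 3 relates the objective to a rank one problem, and section 4 gives the algorithm for that problem. Section 5 deduces the approximation scheme, section 6 proves the lower bounds, and section 7 concludes.

## 2. Definitions and notations.

A game $\Gamma$ has players $I=\{1,\dots,N\}$, finite action sets $A^i$ and rational utilities $u^i:A\to[0,1]$, where $A=\times_iA^i$. All $N|A|$ utilities are listed in the input, whose length is $|\Gamma|$. We write $\Sigma$ for the set of mixed strategy profiles and $\Sigma_C$ for the set of distributions on $A$. For $\pi\in\Sigma$, $P(\pi)$ is the corresponding product distribution. For $p\in\Sigma_C$, the marginals on $A^i$ and $A^{-i}$ are $p^i$ and $p^{-i}$, and $\pi_p=(p^1,\dots,p^N)$.

The **regret** of a player is the largest gain available from a unilateral deviation. A profile is a **$\mu$-Nash equilibrium** if every regret is at most $\mu$. The set $CE(\Gamma)$ of **correlated equilibria** consists of the $p\in\Sigma_C$ with
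$$\sum_{b\in A^{-i}}\big(u^i(j',b)-u^i(j,b)\big)\,p(j,b)\le0\qquad\forall i\in I,\ \forall j,j'\in A^i .$$
It contains $P(\pi)$ for every Nash equilibrium $\pi$.

For $r\ge1$ define
$$f_r(\pi,p)=\sum_{i\in I}\sum_{a\in A}\big|p(a)-\pi^i(a^i)\,p^{-i}(a^{-i})\big|^r,\qquad C_{1,r}(p)=\sum_{i\in I}\sum_{j\in A^i}\max\{u^i(j,p^{-i})-u^i(p),0\}^r,$$
and $V_r=f_r+C_{1,r}$. The problem O.P.1 of [1] is to minimize $V_2$ over $\Sigma\times\Sigma_C$. The function $C_{1,r}$ vanishes on $CE(\Gamma)$.

Unless stated otherwise, $r>1$ is a fixed rational number, and implied constants depend only on $r$. We take $0<\epsilon\le1/2$ and put
$$r'=\frac r{r-1},\qquad \kappa=\min\Big\{1,\frac12+\frac1{r'}\Big\},\qquad \gamma=\kappa+\frac1{r'},\qquad\text{so that}\quad r\gamma=\frac1{\alpha(r)} .$$
Norms of matrices are entrywise. A polytope $K$ is given by rational linear inequalities of total length $|K|$.

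The lower bounds use the following.

**Assumption A:** The exponential time hypothesis for PPAD and the quasilinear PCP-for-PPAD conjecture of [19] both hold.

A proof of the second conjecture has been announced in [20]. We need three known consequences of Assumption A. As usual, the hard instances have polynomial encoding length.

* **(A1)** ([19], in the form of [7, Conjecture 2.1].) There are constants $\mu_0,\delta_0>0$ for which the following problem needs time $2^{\tilde\Omega(s)}$. The input is a bipartite polymatrix game with $s$ players on each side, degree at most 3, two actions per player and edge payoffs in $[0,1]$. The output is a profile at which all but a $\delta_0$ fraction of the players have regret at most $\mu_0$.
* **(A2)** (A special case of [7, Theorem 1.1].) Fix $c>0$ and a rational $\xi\in(0,1/2)$, and let $\mu=m^{-1/2+\xi}$. No algorithm finds a $\mu$-Nash equilibrium of every $m\times m$ game in time $m^{((\log m)/\mu^2)^{1-c}}$.
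* **(A3)** ([6, Theorem 1.2].) For some constant $\mu>0$, no polynomial time algorithm finds a $\mu$-Nash equilibrium of every two player game.

## 3. Properties of the objective functions.

The function $f_r$ has one group of terms for each player. In this section we prove two bounds on it which do not involve the number of players.

Fix a reference profile $o\in A$. For $i\in I$ and $j\in A^i$, let $E_{ij}$ be the event $\{a^i=j\}$ if $j\ne o^i$, and the event $\{a^i\ne o^i\}$ if $j=o^i$. For $b\in A^{-i}$, let $p(E_{ij},b)$ be the probability that $E_{ij}$ occurs and $a^{-i}=b$. Put $\beta(p)=\sum_i(1-p^i(o^i))$. Replacing an event by its complement only changes the sign of a covariance. Hence
$$f_r(\pi_p,p)=\sum_{i,j,b}\big|p(E_{ij},b)-p(E_{ij})\,p^{-i}(b)\big|^r,\qquad \sum_{i,j}p(E_{ij})=2\beta(p).\tag{1}$$

The first lemma treats distributions that are very spread out. For these, linear constraints suffice.

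**Lemma 3.1:** Let $\ell$ be an integer, and consider the constraints
$$\beta(p)\le\ell,\qquad p^{-i}(b)\le2^{2-\ell}\quad\forall i\in I,\ \forall b\in A^{-i}.\tag{2}$$

1. If $p\in\Sigma_C$ satisfies (2), then $f_r(\pi_p,p)\le4\ell\,2^{-(r-1)(\ell-2)}$.
2. If $p=P(\pi)$, each $o^i$ is a most likely action of $\pi^i$, and $\ell=\lceil\beta(p)\rceil$, then $p$ satisfies (2).

**Proof:** Each difference in (1) has absolute value at most $p^{-i}(b)\le 2^{2-\ell}$. These absolute values sum to at most $2\sum_{i,j}p(E_{ij})\le4\ell$, which gives part 1. For part 2, the inequality $t\le2^{-(1-t)}$ on $[0,1]$ gives
$$p^{-i}(b)\le\prod_{i'\ne i}\pi^{i'}(o^{i'})\le2^{1-\beta(p)}\le2^{2-\ell}.\qquad\blacksquare$$

For the remaining distributions we use two vectors that depend linearly on $p$.

* The vector $x(p)$ has the coordinate $p(E_{ij})$ at each index $(i,j)$.
* The vector $y(p)$ has the coordinate $p(a)$ at each index $a\in A$. It also has the coordinate $p(E_{io^i},b)$ at a further index $[i,b]$, for each $i\in I$ and $b\in A^{-i}$.

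Both are nonnegative, with $\|x(p)\|_1=2\beta(p)$ and $\|y(p)\|_1=1+\beta(p)$. Let $Z$ be a matrix with rows indexed like $x(p)$ and columns indexed like $y(p)$. Consider the linear constraints
$$Z_{(i,j),(o^i,b)}+Z_{(i,j),[i,b]}=p(E_{ij},b)\qquad\forall i,j,b,\tag{3}$$
where $(o^i,b)$ is an element of $A$.

**Lemma 3.2:** Let $p\in\Sigma_C$.

1. If $p$ is a product distribution, then $Z=x(p)y(p)^T$ satisfies (3).
2. If $Z$ satisfies (3), then $f_r(\pi_p,p)\le2^{r-1}\|Z-x(p)y(p)^T\|_r^r$.

**Proof:** The coordinates of $y(p)$ at $(o^i,b)$ and $[i,b]$ add up to $p^{-i}(b)$. So for the matrix $x(p)y(p)^T$, the left side of (3) equals $p(E_{ij})p^{-i}(b)$. This proves part 1. It also shows that, under (3), each difference in (1) is the sum of two entries of $Z-x(p)y(p)^T$. No entry is used twice, and $|t+t'|^r\le2^{r-1}(|t|^r+|t'|^r)$. ∎

## 4. The branching algorithm and its analysis.

Let $\mathcal K$ be a nonempty polytope of triples $(x,y,Z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^{n_1\times n_2}$. A **rank one point** of $\mathcal K$ is a point $(x^*,y^*,x^*y^{*T})\in\mathcal K$ with $x^*,y^*\ge0$, $\|x^*\|_1\le1$ and $\|y^*\|_1\le1$. In this section we find a point of $\mathcal K$ with $Z$ close to $xy^T$, provided a rank one point exists.

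Call an integer $k$ **admissible** if it exceeds a large constant depending on $r$, and $k^{1/2}$ and $k^{1/r'}$ are integers. Every number $t\ge 1$ is within a constant factor of a larger admissible integer. Put
$$\lambda=k^{-1/r'},\quad\rho=k^{-\kappa},\quad\eta=\frac1{2k\rho},\quad\tau=k^{-5},\quad Q=k^{5\lceil r'\rceil},\quad\theta=\frac1Q,\quad T=2k+k\lceil\ln(1+Q)\rceil .$$
Then $\lambda,\rho\ge1/k$, $\eta\le1/2$, $\lambda\rho=k^{-\gamma}$ and $T=O(k\log k)$.

A **state** consists of two vectors $\hat x,\hat y$ and a set $F$ of frozen row indices. It defines the affine map
$$W(x,y,Z)=\Big(\frac{Z-\hat xy^T-x\hat y^T+\hat x\hat y^T}{\lambda\rho},\ \ \frac{x-\hat x}{\rho},\ \ \frac{y-\hat y}{\lambda}\Big),$$
whose value we regard as a single vector.

**Input:** The polytope $\mathcal K$ and an admissible $k$.

**Output:** A point of $\mathcal K$, or failure if the search ends without one.

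**The Algorithm:** Explore a tree of states to depth $T$, starting from $\hat x=0$, $\hat y=0$, $F=\emptyset$. At each state do the following.

1. Compute either a point of $\mathcal K$ with $\|W\|_r\le17$, or a vector $G$ with $\|G\|_{r'}\le1$ and $\langle G,W\rangle\ge15$ throughout $\mathcal K$. In the first case, output the point and stop.
2. Round each entry of $G$ towards zero to a multiple of $\tau$. Write the result as $(S,v,v')$, in the three blocks of $W$. Set to zero the rows of $S$ and the entries of $v$ indexed by $F$. Let $J$ be the set of row indices at which $S$ or $v$ is nonzero. Let $J'$ be the set of column indices at which $S$ or $v'$ is nonzero.
3. Create one child for each of the following moves.
   * **(a)** Choose $j\in J$ and a multiple $h\in[0,1]$ of $\tau$. Set $\hat x_j\leftarrow h$ and add $j$ to $F$.
   * **(b)** Choose $l\in J'$ and a multiple $h\in[0,1]$ of $\tau$. Set $\hat y_l\leftarrow h$.
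   * **(c)** Choose a nonzero vector $c$ which is either $v$ or a column of $S$. Divide it by a computed $O(\log k)$-bit rational in $[\|c\|_{r'},2\|c\|_{r'}]$, and call the result $\sigma$. For all $j\in J$, set $\hat x_j\leftarrow(\hat x_j+\theta)(1+\eta\sigma_j)-\theta$.

Step 1 takes polynomial time. Indeed, by the minimax theorem,
$$\min_{\mathcal K}\|W\|_r=\max_{\|G\|_{r'}\le1}\ \min_{\mathcal K}\ \langle G,W\rangle .$$
Both sides are convex programs, and the ellipsoid method [21] gives feasible rational solutions of them with additive error at most 1. The primal solution serves if the common value is at most 16, and the dual solution serves otherwise.

After rounding, at most $\tau^{-r'}\le Q$ entries are nonzero. Hence $|J|,|J'|\le Q$, whatever the dimensions are.

For the analysis, fix a rank one point and write
$$d=x^*-\hat x,\qquad e=y^*-\hat y .$$
We call a move **correct** in the following cases.

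* It has type (a), $x^*_j>1/k$, and $h$ is $x^*_j$ rounded down to a multiple of $\tau$.
* It has type (b), $e_l>1/k$, and $h$ is $y^*_l$ rounded down to a multiple of $\tau$.
* It has type (c), $x^*_j\le1/k$ for all $j\in J$, and $\langle\sigma,d\rangle\ge3\rho$.

A state is **good** if it is reached from the root by correct moves. The next lemma shows that correct moves cannot continue for long.

**Lemma 4.1:** Every good state has depth less than $T$ and satisfies
$$0\le e\le y^*,\qquad\sum_{j\in F}|d_j|\le k\tau,\qquad\|d\|_1\le k^2 .$$

**Proof:** Since $J\cap F=\emptyset$, the correct moves of type (a) on a path use distinct indices with $x_j^*>1/k$. So there are fewer than $k$ of them. Each leaves $0\le d_j<\tau$, and this coordinate never changes again. A correct move of type (b) needs $y^*_l>1/k$ and leaves $0\le e_l<\tau$, so there are fewer than $k$ of these as well. The first two inequalities follow.

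For $j\notin F$ put $z_j=x^*_j+\theta$ and $w_j=\hat x_j+\theta$, so that $z_j-w_j=d_j$. Since $\eta|\sigma_j|\le1/2$, we always have $w_j>0$. Define
$$\phi(z,w)=z\ln(z/w)-z+w\ge0,\qquad\Phi=\sum_{j\notin F}\phi(z_j,w_j).$$
At the root, $\phi(x_j^*+\theta,\theta)\le x_j^*\ln(1+x_j^*/\theta)$, and hence $\Phi\le\ln(1+Q)$. Moves of types (a) and (b) do not increase $\Phi$.

Consider a correct move of type (c). Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, the change in $\Phi$ is
$$\sum_{j\in J}\big(\eta\sigma_jw_j-z_j\ln(1+\eta\sigma_j)\big)\le-\eta\langle\sigma,d\rangle+\eta^2\sum_{j\in J}z_j\sigma_j^2 .\tag{4}$$
Here $z_j\le2/k$ on $J$, $\sum_{j\in J}z_j\le1+Q\theta=2$, and $\|\sigma\|_{r'}\le1$. If $r\ge2$, then $\|\sigma\|_2\le1$, so
$$\sum_{j\in J}z_j\sigma_j^2\le2/k=2k\rho^2 .$$
If $r<2$, then $r'>2$, and Hölder's inequality gives
$$\sum_{j\in J}z_j\sigma_j^2\le\Big(\sum_{j\in J}z_j|\sigma_j|^{r'}\Big)^{2/r'}\Big(\sum_{j\in J}z_j\Big)^{1-2/r'}\le2k^{-2/r'}=2k\rho^2 .$$
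In both cases (4) is at most $-3\eta\rho+2k\eta^2\rho^2=-1/k$. So a path has at most $k\ln(1+Q)$ correct moves of type (c), and fewer than $T$ correct moves in all.

It remains to bound $\|d\|_1$. At most $TQ$ indices outside $F$ have been changed by moves of type (c). The function $z\ln(z/w)+w/2$ is minimized at $w=2z$, where it is positive, so $w\le2z+2\phi(z,w)$. At each of these indices we therefore have
$$|d_j|\le z_j+w_j\le3z_j+2\phi(z_j,w_j).$$
At every other index, $0\le d_j\le x^*_j$. Thus $\|d\|_1\le3+3T+2\ln(1+Q)$, which is at most $k^2$ for admissible $k$. ∎

We now show that the dual vector always supplies a correct move.

**Lemma 4.2:** If step 1 gives no output at a good state, then some move at that state is correct.

**Proof:** At the rank one point, $W$ takes the value
$$W^*=\big(de^T/(\lambda\rho),\ d/\rho,\ e/\lambda\big),$$
and $\langle G,W^*\rangle\ge15$. By Lemma 4.1, $\|W^*\|_1\le k^4+k^3+k\le3k^4$. So rounding $G$ changes the inner product by at most $3/k$. Deleting the rows in $F$ changes it by at most $k\tau(k^2+k)\le2/k^2$. Hence
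$$\frac{d^TSe}{\lambda\rho}+\frac{\langle v,d\rangle}\rho+\frac{\langle v',e\rangle}\lambda\ge14 .\tag{5}$$

Suppose that no move is correct. From types (a) and (b) we get $x^*_j\le1/k$ on $J$ and $0\le e_l\le1/k$ on $J'$. Since $\|e\|_1\le1$,
$$\Big(\sum_{l\in J'}e_l^r\Big)^{1/r}\le k^{-(r-1)/r}=\lambda .$$
From type (c) we then get $\langle c,d\rangle\le6\rho\|c\|_{r'}$, both for $c=v$ and for each column $c=S_l$ of $S$. As $e\ge0$, Hölder's inequality gives
$$d^TSe=\sum_{l\in J'}e_l\langle S_l,d\rangle\le6\rho\sum_{l\in J'}e_l\|S_l\|_{r'}\le6\rho\lambda .$$
Also $\langle v,d\rangle\le6\rho$ and $\langle v',e\rangle\le\lambda$. So the left side of (5) is at most 13, a contradiction. ∎

**Theorem 4.1:** The algorithm runs in time $\exp(O(k\log^2k))\,|\mathcal K|^{O(1)}$. Every output satisfies $\|Z-xy^T\|_r\le306\,k^{-\gamma}$. If $\mathcal K$ has a rank one point, the algorithm does not fail.

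**Proof:** Each state has at most $2Q(1+1/\tau)+Q+1=k^{O(1)}$ children, and the depth is $O(k\log k)$. The entries of a state have $O(T\log k)$ bits. This gives the running time.

For an output we have $\|W\|_r\le17$, and
$$Z-xy^T=(Z-\hat xy^T-x\hat y^T+\hat x\hat y^T)-(x-\hat x)(y-\hat y)^T .$$
Hence $\|Z-xy^T\|_r\le(17+17^2)\lambda\rho=306\,k^{-\gamma}$.

Finally, suppose that a rank one point exists and the search ends without an output. By Lemma 4.2, every good state of depth less than $T$ has a good child. So there is a good state of depth $T$, contradicting Lemma 4.1. ∎

## 5. Solving the optimization problem.

In this section we combine the last two. The argument applies to any polytope of joint distributions.

**Theorem 5.1:** Fix a rational $r>1$. There is a deterministic algorithm which, given a polytope $K\subseteq\Sigma_C$ and $\epsilon$, either returns $p\in K$ with $f_r(\pi_p,p)\le\epsilon$, or correctly reports that $K$ contains no product distribution. Its running time is
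$$\exp\Big(O\big(\epsilon^{-\alpha(r)}\log^{2+2/\gamma}(1/\epsilon)\big)\Big)\,(N|A|+|K|)^{O(1)} .$$

**Proof:** Choose a positive integer $\ell_0=O(\log(1/\epsilon))$ such that $4\ell\,2^{-(r-1)(\ell-2)}\le\epsilon$ for all $\ell>\ell_0$. Put $H=2\ell_0+1$. Choose an admissible $k=O(H^{2/\gamma}\epsilon^{-\alpha(r)})$ such that
$$2^{r-1}\big(306\,H^2k^{-\gamma}\big)^r\le\epsilon .$$
This is possible because $r\gamma=1/\alpha(r)$.

If $K$ is empty, report that it has no product distribution. Otherwise do the following for each $o\in A$.

(i) For each integer $\ell$ with $\ell_0<\ell\le N$, look for $p\in K$ satisfying (2), by linear programming.

(ii) If the polytope
$$\mathcal K_o=\big\{\big(x(p)/H,\ y(p)/H,\ Z/H^2\big):\ p\in K,\ Z\text{ has entries in }[0,1]\text{ and satisfies (3)}\big\}$$
is nonempty, run the algorithm of section 4 on it. Since $p$ is a subvector of $y(p)$, this polytope has an explicit description of polynomial size, and $p$ can be read from any of its points.

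Return the first $p$ found. If none is found, report that $K$ has no product distribution.

A distribution found in (i) has $f_r(\pi_p,p)\le\epsilon$ by Lemma 3.1. One found in (ii) has $\|Z-x(p)y(p)^T\|_r\le306H^2k^{-\gamma}$ by Theorem 4.1, so it has $f_r(\pi_p,p)\le\epsilon$ by Lemma 3.2.

Now suppose that $p^*=P(\pi^*)\in K$, and consider the round in which each $o^i$ is a most likely action of $\pi^{*i}$. If $\beta(p^*)>\ell_0$, then (i) succeeds with $\ell=\lceil\beta(p^*)\rceil$, by Lemma 3.1. Otherwise $\|x(p^*)\|_1$ and $\|y(p^*)\|_1$ are at most $H$. By Lemma 3.2, $\mathcal K_o$ then has a rank one point, so (ii) succeeds. The running time follows from Theorem 4.1. ∎

Taking $K=CE(\Gamma)$, which contains a product distribution by [2], gives the approximation scheme.

**Corollary 5.1:** Fix a rational $r>1$. For every game $\Gamma$, an exact correlated equilibrium $p$ with $V_r(\pi_p,p)\le\epsilon$ can be computed in time $\exp(\tilde O(\epsilon^{-\alpha(r)}))\,|\Gamma|^{O(1)}$. In particular, O.P.1 can be solved to additive error $\epsilon$ in time
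$$\exp\big(O(\epsilon^{-1/3}\log^{10/3}(1/\epsilon))\big)\,|\Gamma|^{O(1)} .$$

For two players, $f_r(\pi_p,p)=2\|p-P(\pi_p)\|_r^r$, so the equilibrium found is close in $\ell_r$ to the product of its own marginals. Linear side conditions can also be added to $K$. For example, given a welfare target, the algorithm either meets it with such an equilibrium or shows that no Nash equilibrium meets it.

## 6. Lower bounds.

In this section we show that $\alpha(r)$ is optimal under Assumption A. The bound holds even if $p$ need not be an equilibrium and $\pi$ need not equal $\pi_p$. In the two lemmas we allow utilities outside $[0,1]$. The first converts a small value of $V_r$ into an approximate Nash equilibrium.

**Lemma 6.1:** Let $r\ge1$, with $1/r'=0$ if $r=1$. Consider an $m\times m$ game whose payoff matrices $U^1,U^2$ have entries in $[-\Lambda,\Lambda]$, with at most $D$ nonzero entries in each row and column. If $V_r(\pi,p)\le\delta^r$, then $(\pi^1,p^2)$ is a $\mu$-Nash equilibrium for
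$$\mu=\big(1+2\Lambda(mD)^{1/r'}\big)\,\delta .$$

**Proof:** Put $q=P(\pi^1,p^2)$. The terms of $f_r$ with $i=1$ give $\|p-q\|_r\le\delta$. Fix a player $i$ and an action $j$. Let $U'$ be the matrix of payoffs to $i$ when the action of $i$ is replaced by $j$. Both $U'$ and $U^i$ have at most $mD$ nonzero entries, so $\|U'-U^i\|_{r'}\le2\Lambda(mD)^{1/r'}$. Since $C_{1,r}(p)\le\delta^r$, we have $\langle U'-U^i,p\rangle\le\delta$. Hölder's inequality now gives $\langle U'-U^i,q\rangle\le\mu$. ∎

The second lemma produces sparse hard games. It uses the generalized matching pennies game of [3] and is a variant of the reduction in [19, Theorem 3]. We include a proof because we need the sparsity and the exact scale of the error.

**Lemma 6.2:** Let $\nu\in(0,1)$ be rational. From a polymatrix game as in (A1), one can construct in polynomial time a $2s\times2s$ game with $D=8$ and $\Lambda=1+504/\nu$ that has the following property. Every $\frac\nu{2s}$-Nash equilibrium of it yields, in polynomial time, a profile of the polymatrix game with average regret at most $\nu$.

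**Proof:** A row is a left player $i$ together with one of its two actions. A column is a right player $j$ together with one of its two actions. Both sides are numbered $1,\dots,s$. Let $M^1$ and $M^2$ contain the payoffs to $i$ and to $j$ on the edge $ij$, with zeros where there is no edge. Let $M^0$ have entry 1 when $i=j$ and 0 otherwise. Put
$$L=504/\nu,\qquad U^1=LM^0+M^1,\qquad U^2=-LM^0+M^2 .$$

Consider a $\frac\nu{2s}$-Nash equilibrium. Let $X_i$ and $Y_j$ be the probabilities of choosing $i$ and $j$. Put $X^-=\min_iX_i\le1/s$ and $Y^+=\max_jY_j\ge1/s$. By deviating, the row player can get at least $LY^+$ and the column player at least $-LX^-$. Adding the two equilibrium conditions gives
$$L(Y^+-X^-)-\frac2s\le2\sum_{\text{edges }ij}X_iY_j\le6Y^+ .$$
Since $L\ge14$, this gives first $Y^+\le2/s$ and then $Y^+-X^-\le14/(Ls)$. Thus $sX_i\ge1-14/L$ and $sY_j\le1+14/L$ for all $i,j$. It follows that $\sum_i|sX_i-1|$ and $\sum_j|sY_j-1|$ are both at most $28s/L$. Therefore
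$$\sum_{\text{edges }ij}|s^2X_iY_j-1|\le\sum_{\text{edges }ij}\big(2|sX_i-1|+|sY_j-1|\big)\le\frac{252s}L=\frac{\nu s}2 .\tag{6}$$

Give each polymatrix player the conditional distribution of its action given that it is chosen, or any distribution if it is never chosen. Let all left players switch to best responses, and let $g_{ij}\in[-1,1]$ be the gain of $i$ on the edge $ij$. Their total regret is $\sum g_{ij}$.

The row player can make the same switch without changing $X$, which leaves the contribution of $M^0$ unchanged. Hence $\sum X_iY_jg_{ij}\le\nu/(2s)$. With (6), this gives $\sum g_{ij}\le\nu s$. The same argument applies to the right players. ∎

**Theorem 6.1:** Suppose that Assumption A holds. Let $r>1$ be rational and let $0<\alpha'<\alpha(r)$. No algorithm running in time $\exp(O(\epsilon^{-\alpha'}))\,|\Gamma|^{O(1)}$ finds $(\pi,p)\in\Sigma\times\Sigma_C$ with $V_r(\pi,p)\le\epsilon$ for all $\epsilon$ and all two player games with utilities in $[0,1]$. For $r=1$ there is a constant $\epsilon>0$ for which no polynomial time algorithm does so.

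**Proof:** Suppose that such an algorithm exists.

[$r\ge2$] Apply Lemma 6.2 with a rational constant $\nu\le\mu_0\delta_0$. By Markov's inequality, a profile with average regret at most $\nu$ solves the problem in (A1). Replace each payoff $t$ by $(t+\Lambda)/(2\Lambda)$. The utilities now lie in $[0,1]$, and $V_r$ has decreased by at most the constant factor $(2\Lambda)^r$.

By Lemma 6.1, applied to the game before rescaling, it suffices to reach the value
$$\epsilon=c\,\big(s^{-1-1/r'}\big)^r=c\,s^{-(2r-1)}$$
for a small constant $c>0$. This takes time $\exp(O(s^{\alpha'(2r-1)}))$. Since $\alpha'(2r-1)<1$, this contradicts (A1).

[$1<r<2$] Choose small rationals $\xi,c>0$ with $(1-2\xi)(1-c)>\alpha'/\alpha(r)$, and put $\mu=m^{-1/2+\xi}$. Apply Lemma 6.1 to an $m\times m$ game, with $D=m$ and $\Lambda=1$. To find a $\mu$-Nash equilibrium, it suffices to reach the value
$$\epsilon=\big(\mu\,m^{-2/r'}/3\big)^r\ge3^{-r}m^{-(5r-4)/2}=3^{-r}m^{-1/\alpha(r)} .$$
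This takes time $\exp(O(m^{\alpha'/\alpha(r)}))$. For large $m$, that is less than $m^{((\log m)/\mu^2)^{1-c}}$, contradicting (A2).

[$r=1$] By Lemma 6.1, a point with $V_1\le\mu/3$ gives a $\mu$-Nash equilibrium. This contradicts (A3). ∎

The two bounds also determine how far the objective of [1] can be reduced over exact correlated equilibria in polynomial time.

**Corollary 6.1:** Fix $\xi\in(0,3)$. A correlated equilibrium $p$ with $V_2(\pi_p,p)\le(\log|\Gamma|)^{-3+\xi}$ can be found in polynomial time. Under Assumption A, one with $V_2(\pi_p,p)\le(\log|\Gamma|)^{-3-\xi}$ cannot.

**Proof:** The first claim follows from Corollary 5.1. For the second, take a two player game and an accuracy $\epsilon$. Rescale the utilities to $[1/2,1]$. Then add rows with utility zero until the length of the game is at least $\exp(\epsilon^{-1/(3+\xi)})$.

The new rows are strictly dominated, so no correlated equilibrium uses them. A correlated equilibrium $p$ of the enlarged game is therefore one of the original game, with the same value of $f_2(\pi_p,p)$. A polynomial time algorithm would thus contradict Theorem 6.1 with $\alpha'=1/(3+\xi)$. ∎

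## 7. Summary and directions for future work.

The biconvex problem O.P.1 has an efficient polynomial time approximation scheme for any number of players, and the scheme returns an exact correlated equilibrium. Its dependence on the accuracy is $\exp(\tilde O(\epsilon^{-1/3}))$, and under Assumption A the exponent $1/3$ is optimal. The same holds for $r$-th powers with exponent $\alpha(r)$, for every rational $r>1$. In the upper bound, the change of formula at $r=2$ comes from the variance term in (4). In the lower bound, it is the point where dense hard games give way to sparse ones.

We have not determined the logarithmic factors in the exponent. Our algorithm also needs the full payoff table, and it would be interesting to know whether a similar scheme exists for succinct games such as polymatrix games.
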